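# Recovery of hidden intensities in integer-valued GARCH models with an order preserving link function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric estimation in the INGARCH(1,1) model usually rests on a contraction condition, which makes the hidden intensity a function of the past counts. We assume instead that the link function is non-decreasing in the intensity, bounded, and bounded away from zero. It may be expanding, discontinuous and arbitrary in the count, and the intensity may be independent of all past counts. We show that the intensities can nevertheless be recovered in retrospect, uniformly over this class and without stationarity or mixing. The minimax risk is of exact order $(\log n)^{-1/2}$, for the mean absolute as well as the mean squared error. A subsequent least squares step estimates the link function consistently for every stationary ergodic process in the class.

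## 1. Introduction

Series of counts are frequently described by letting $Y_t$ be conditionally Poisson with an unobserved intensity $\lambda_t$ that follows a recursion $\lambda_{t+1}=m(\lambda_t,Y_t)$. This is the INGARCH(1,1) model with link function $m$. Its linear version was studied by Ferland et al. (2006) and Fokianos et al. (2009).

Neumann (2011) treated general contractive link functions. For these, Wechsung and Neumann (2022) proved that a least squares estimator of $m$ has squared error $O_{\mathbb P}(n^{-2/3}(\log n)^2)$. They motivate contraction by arguing that the influence of a single intensity must fade if $m$ is to be estimated from the counts. Contraction also underlies the nonparametric GARCH theory of Bühlmann and McNeil (2002), Meister and Kreiß (2016) and Deng et al. (2026). The last paper obtains minimax rates, up to logarithms, for the hidden path. For parametric models, Blasques et al. (2018) relax contraction to an averaged condition, which still makes the hidden variable a function of the past observations. Isotonic estimation for count series was studied by Fokianos et al. (2020), but with observed regressors.

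This paper asks whether the intensities can be recovered if the recursion only *preserves their order*. Nothing needs to fade in this case, and consistent forecasts of the intensities may be impossible even if $m$ is known. We show that consistent estimation from the whole sample is always possible, and we determine the optimal rate up to constants. We are not aware of an earlier consistency result or lower bound for this class.

Several ingredients are borrowed. The rank recursion of Section 2 is the posterior matching scheme of feedback communication (Horstein, 1963; Shayevitz and Feder, 2011). Identification through monotonicity in an unobservable is familiar from Matzkin (2003). Counting contexts and then inverting the noise distribution goes back to Robbins (1956) and Weissman et al. (2005). Lemma 6.1 is a moment comparison of the kind used by Kong and Valiant (2017). Our contributions are the estimator, a stability inequality for the rank recursion (Lemma 6.3), and the lower bound.

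## 2. Assumptions and main result

Fix $0<M_0<M<\infty$ and write $I=[M_0,M]$, $\mathbb N=\{0,1,\dots\}$, $p(y\mid z)=e^{-z}z^y/y!$ and $Y_{<t}=(Y_1,\dots,Y_{t-1})$. The letters $c,C$ denote positive constants that depend only on $I$ and may change from line to line.

**Definition 2.1.** The class $\mathcal M$ of *order preserving link functions* consists of all $m\colon I\times\mathbb N\to I$ such that $m(\cdot,y)$ is non-decreasing for every $y$. A process $\{(\lambda_t,Y_t)\}_{t\ge1}$ with $\lambda_1\in I$ is an *INGARCH(1,1) process* with link function $m$ if
$$Y_t\mid \lambda_1,Y_{<t}\sim \mathrm{Poiss}(\lambda_t),\qquad \lambda_{t+1}=m(\lambda_t,Y_t).$$

For example, $\mathcal M$ contains the projection onto $I$ of $b\lambda+f(y)$, for every $b\ge0$ and every function $f$. We shall describe an intensity by its rank in its conditional distribution given the past counts.

**Definition 2.2.** A *profile* is a non-decreasing function $\phi\colon[0,1]\to I$. For an interval $J\subset[0,1]$ of length $|J|>0$, put
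$$p_{\phi,J}(y)=\frac1{|J|}\int_J p(y\mid\phi(r))\,dr,\qquad p_\phi=p_{\phi,[0,1]},\qquad H_\phi(u,y)=\frac{1}{p_\phi(y)}\int_0^u p(y\mid\phi(r))\,dr .$$

Each $H_\phi(\cdot,y)$ is an increasing homeomorphism of $[0,1]$.

**Lemma 2.3.** *Let $U$ be uniform on $J$ and $Y\mid U\sim\mathrm{Poiss}(\phi(U))$. Then $Y\sim p_{\phi,J}$. Given $Y=y$, the variable $H_\phi(U,y)$ is uniform on the interval $H_\phi(J,y)$, whose length is $|J|\,p_{\phi,J}(y)/p_\phi(y)$.*

Indeed, the conditional density of $U$ on $J$ is proportional to the derivative of $H_\phi(\cdot,y)$. The lemma yields an example that shows what cannot be achieved.

**Proposition 2.4.** *Let $\phi(u)=M_0+(M-M_0)u$, let $\lambda_1$ be uniform on $I$, and define*
$$m_+(\phi(u),y)=\phi(H_\phi(u,y)),\qquad m_-(\phi(u),y)=\phi(1-H_\phi(u,y)).$$

*(i) Under either link function the process is stationary, the counts are i.i.d. with distribution $p_\phi$, and $\lambda_t$ is independent of $Y_{<t}$.*

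*(ii) No estimator $\tilde\lambda=\tilde\lambda(Y_1,\dots,Y_n)$ satisfies $\frac1n\sum_t\mathbb E(\tilde\lambda_t-\lambda_t)^2\to0$ under both $m_+$ and $m_-$.*

Since $m_+\in\mathcal M$, part (i) shows that the past counts alone are of no use in general. Part (ii) shows that the direction of monotonicity has to be known. Our estimator therefore uses later counts too, and it runs the rank recursion backwards in time.

**Definition 2.5.** Let $S=\sum_y\sup_{z\in I}\sqrt{p(y\mid z)}\in(1,\infty)$, $T=\lceil\log n/(4\log S)\rceil$ and $N=\lfloor n/T\rfloor$. Cut $Y_1,\dots,Y_{NT}$ into consecutive blocks $W_1,\dots,W_N\in\mathbb N^T$, and let $N_w$ be the number of blocks that begin with the word $w$.

(i) For each word $w$ of length less than $T$, put $\hat p_w(y)=N_{wy}/N_w$. If $N_w=0$, let $\hat p_w$ be the point mass at zero. Let $\hat\phi_w$ be a profile that minimizes $\|p_\phi-\hat p_w\|_1$.

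(ii) For $w\in\mathbb N^T$, put $r_{T+1}=1/2$. For $t=T,\dots,1$, define $r_t$ and $g_t(w)$ by
$$H_{\hat\phi_{w_{<t}}}(r_t,w_t)=r_{t+1},\qquad g_t(w)=\hat\phi_{w_{<t}}(r_t).$$
The *intensity estimator* is $\hat\lambda_{(i-1)T+t}=g_t(W_i)$, with $\hat\lambda_j=M_0$ for $j>NT$.

(iii) The *link estimator* $\hat m_n$ minimizes $\sum_{t<n}(\hat\lambda_{t+1}-g(\hat\lambda_t,Y_t))^2$ over all $g\in\mathcal M$ that are Lipschitz in the first argument with constant $L_n=(\log n)^{1/8}$.

The minimum in (i) is attained because the distributions on $I$ form a weakly compact set. The problem in (iii) involves only finitely many values of $g$, which range over a compact set. Measurability is automatic, as the sample space is countable. Our assumptions are the following.

- **(A1)** The data come from an INGARCH(1,1) process with link function $m\in\mathcal M$ and an arbitrary distribution of $\lambda_1$ on $I$.
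- **(A2)** The process $\{(\lambda_t,Y_t)\}$ is stationary and ergodic, with marginal distribution $\pi$.

The main result requires only the first of them.

**Theorem 2.6.** *Under (A1), for all $n\ge2$,*
$$\mathbb E\,\frac1n\sum_{t=1}^n|\hat\lambda_t-\lambda_t|\le \frac{C}{\sqrt{\log n}} .$$

For the link function we use the loss of Wechsung and Neumann (2022).

**Corollary 2.7.** *Under (A1) and (A2), $\int(\hat m_n-m)^2\,d\pi\to0$ in probability.*

The proofs are given in Section 6, with auxiliary statements proved in Section 7. We first discuss optimality and computation.

## 3. Minimax rates

The rate in Theorem 2.6 cannot be improved, even for the squared error.

**Theorem 3.1.** *For all sufficiently large $n$,*
$$\inf_{\tilde\lambda}\ \sup_{m\in\mathcal M,\ \lambda_1\in I}\ \mathbb E\,\frac1n\sum_{t=1}^n(\tilde\lambda_t-\lambda_t)^2\ge\frac{c}{\sqrt{\log n}},$$
*where the infimum extends over all estimators based on $Y_1,\dots,Y_n$.*

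Estimators may be assumed to take values in $I$, and then $(\tilde\lambda_t-\lambda_t)^2\le M|\tilde\lambda_t-\lambda_t|$. Hence **the minimax risk over $\mathcal M$ is of exact order $(\log n)^{-1/2}$ for both losses.**

The rate has a simple explanation. Given $m$ and a block of $T$ counts, any two possible intensity paths are ordered. Their $\ell_1$ distance is therefore the difference of their sums, and the sum of the counts reveals the sum of the intensities up to order $\sqrt T$. This gives an error of order $T^{-1/2}$ per observation. If $m$ is unknown, the distribution of a block has to be learned, which is possible up to $T\asymp\log n$.

Conversely, an order preserving link function can store $\log n$ counts in the fine digits of the intensity and use them as the address of a parameter that has never been used before. Another $O(\log n)$ steps suffice to magnify that parameter. Fresh uncertainty can thus be created every $O(\log n)$ steps.

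## 4. Practical estimation

Minimizing a least squares contrast directly over $\mathcal M$ and the starting value does not work. Let $\Pi$ be the projection onto $I$ and let $0<\varepsilon<1$. The sequence given by $x_n=\Pi Y_n$ and $x_t=(1-\varepsilon)\Pi Y_t+\varepsilon x_{t+1}$ is generated by the order preserving link function $g(z,y)=\Pi\big((z-(1-\varepsilon)\Pi y)/\varepsilon\big)$. As $\varepsilon\to0$, it reproduces the truncated counts.

The estimators of Definition 2.5 require only convex optimization. Step (i) is needed for at most $n$ observed words. If the values of the profiles are restricted to a grid of mesh $1/n$, each fit is a linear program in the mixing weights. This raises the minimal distance by $O(1/n)$, which does not affect the proof. Step (ii) then inverts piecewise linear functions, and step (iii) is a quadratic program. Given the logarithmic rate, we make no claim about performance at moderate sample sizes.

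## 5. Conclusion

Fading memory is not necessary for estimating the intensities or the link function of an INGARCH(1,1) process. Preservation of order suffices, and the optimal uniform rate for the intensities is then $(\log n)^{-1/2}$.

The result depends on the identifiability of Poisson mixtures. With Bernoulli observations, the construction in Proposition 2.4 produces the same data distribution as a constant link function, so no analogue can hold.

Some limitations remain. The class $\mathcal M$ complements the contractive class and does not contain it. Our proof uses $M_0>0$. Corollary 2.7 gives no rate, and the link functions in our lower bound are discontinuous, so optimal rates under additional smoothness are not determined here.

## 6. Proof of the main results

### 6.1. Proof of Theorem 2.6

We first study an auxiliary experiment consisting of a single block. Fix a distribution $\mu$ on $I$ and an arbitrary family of profiles $(\hat\phi_w)$, and let $g_t$ be as in Definition 2.5 (ii). Let $\phi_\emptyset$ be the quantile function of $\mu$ and let $U_1$ be uniform on $[0,1]$. Let $(\lambda^*_t,Y^*_t)_{t\le T}$ be the process with link function $m$ started at $\lambda_1^*=\phi_\emptyset(U_1)$. We write $E_\mu$ for expectation in this experiment.

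Define further functions $\phi_w$ recursively by
$$\phi_{wy}\big(H_{\phi_w}(u,y)\big)=m(\phi_w(u),y).$$
They are profiles because $m\in\mathcal M$. Abbreviate $\phi_t=\phi_{Y^*_{<t}}$ and $\hat\phi_t=\hat\phi_{Y^*_{<t}}$, and put $U_{t+1}=H_{\phi_t}(U_t,Y^*_t)$. Induction with Lemma 2.3 shows that
$$\lambda^*_t=\phi_t(U_t),\qquad U_t\text{ is uniform and independent of }Y^*_{<t}. \tag{1}$$

The errors of the profiles are measured by
$$\varepsilon_t=\|\phi_t-\hat\phi_t\|_{L_2[0,1]},\qquad \delta_t=\|p_{\phi_t}-p_{\hat\phi_t}\|_1 .$$
The first lemma relates these two quantities.

**Lemma 6.1.** *For all profiles $\phi,\hat\phi$ and integers $k\ge1$,*
$$\|\phi-\hat\phi\|_2^2\le Ck^{-2}+\Gamma_k\,\|p_\phi-p_{\hat\phi}\|_1^{1/2},\qquad \Gamma_k=e^{Ck\log(2k)} .$$

For $t\le T$ and $x\in I$, define sequences $u_s=u_s^{t,x}$ and $v_s=v_s^{t,x}$, $t\le s\le T+1$, by
$$u_t=|\{\phi_t\le x\}|,\quad u_{s+1}=H_{\phi_s}(u_s,Y^*_s),\qquad v_t=|\{\hat\phi_t\le x\}|,\quad v_{s+1}=H_{\hat\phi_s}(v_s,Y^*_s).$$
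By (1), $u_s$ is the conditional probability of $\{\lambda_t^*\le x\}$ given $Y^*_{<s}$. Put $q(u)=u(1-u)$. The next lemma says that most of these probabilities are close to zero or one.

**Lemma 6.2.** *For every $s\le T+1$,*
$$\sum_{t\le \min(s,T)}\int_I E_\mu\sqrt{q(u_s^{t,x})}\,dx\le C\sqrt T .$$

We also have to compare $u_s$ with $v_s$. Deconvolution errors decay so slowly that merely adding them up would not give the optimal rate. The following inequality allows us to add their squares.

**Lemma 6.3.** *There is a constant $C_1>0$ with the following property. For $\eta>0$ let*
$$\Psi(u,v)=\sqrt{(u-v)^2+\eta^2q(u)}+C_1\eta\sqrt{q(u)} .$$
*Let $\phi,\hat\phi$ be profiles, $\varepsilon=\|\phi-\hat\phi\|_2$, $\delta=\|p_\phi-p_{\hat\phi}\|_1$ and $Y\sim p_\phi$. Then, for all $u,v\in[0,1]$,*
$$E\,\Psi\big(H_\phi(u,Y),H_{\hat\phi}(v,Y)\big)\le\Psi(u,v)+C\varepsilon^2\Big(1+\frac{\sqrt{q(u)}}{\eta}\Big)+\delta .$$

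We combine the three lemmas, taking $\eta=T^{-1/2}$. By construction, $g_t(Y^*)\le x$ implies $v_{T+1}\ge1/2$, and $g_t(Y^*)>x$ implies $v_{T+1}\le1/2$. Given $Y^*$, the probability that $x$ separates $g_t(Y^*)$ from $\lambda^*_t$ is $1-u_{T+1}$ in the first case and $u_{T+1}$ in the second. In both cases it is at most $\min(u_{T+1},1-u_{T+1})+2|u_{T+1}-v_{T+1}|$. Therefore
$$E_\mu|g_t(Y^*)-\lambda_t^*|\le\int_I E_\mu\Big[\sqrt{q(u_{T+1})}+2\Psi(u_{T+1},v_{T+1})\Big]dx. \tag{2}$$

Since $\int_I|u_t-v_t|\,dx=\|\phi_t-\hat\phi_t\|_1\le\varepsilon_t$, the initial value satisfies
$$\int_I\Psi(u_t,v_t)\,dx\le \varepsilon_t+CT^{-1/2}\le CT^{-1/2}+\sqrt T\,\varepsilon_t^2 .$$
Given $Y^*_{<s}$, the count $Y_s^*$ has distribution $p_{\phi_s}$. Lemmas 6.3 and 6.1 thus yield
$$E_\mu\big[\Psi(u_{s+1},v_{s+1})-\Psi(u_s,v_s)\big]\le \frac{C}{k^2}\Big(1+\sqrt T\,E_\mu\sqrt{q(u_s)}\Big)+C\sqrt T\,\Gamma_k\,E_\mu\sqrt{\delta_s}.$$
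We sum over $s=t,\dots,T$, integrate over $x$ and average over $t$. Lemma 6.2 controls the terms containing $q$, and Lemma 6.1 controls $\varepsilon_t^2$. With (2) we obtain
$$\frac1T\sum_{t=1}^TE_\mu|g_t(Y^*)-\lambda^*_t|\le C\Big(\frac1{\sqrt T}+\frac T{k^2}+\sqrt T\,\Gamma_k\sum_{s=1}^TE_\mu\sqrt{\delta_s}\Big). \tag{3}$$

This inequality holds for every $\mu$ and every family $(\hat\phi_w)$. For each realization of the data we may therefore apply it to the fitted profiles and to the empirical distribution $\mu$ of the block starting values $X_i=\lambda_{(i-1)T+1}$, $i\le N$. The last lemma links the auxiliary experiment to the data.

**Lemma 6.4.** *With these choices, for every $t\le T$,*

*(i) $\mathbb E\,E_\mu\delta_t\le4S^T/\sqrt N$;*

*(ii) $\mathbb E\,\frac1N\sum_{i=1}^N|g_t(W_i)-\lambda_{(i-1)T+t}|\le\mathbb E\,E_\mu|g_t(Y^*)-\lambda_t^*|+2MS^T/\sqrt N$.*

Our choice of $T$ gives $S^T/\sqrt N=O(n^{-1/5})$, so $\mathbb E\,E_\mu\sqrt{\delta_s}=O(n^{-1/10})$ by Jensen's inequality. Take $k=\lceil T^{3/4}\rceil$. Then $T/k^2\le T^{-1/2}$ and $\Gamma_k=n^{o(1)}$, and the right side of (3) has expectation $O(T^{-1/2})$. The indices beyond $NT$ contribute at most $MT/n$ to the risk. Lemma 6.4 (ii) completes the proof. ∎

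### 6.2. Proof of Corollary 2.7

Put $d_n^2=\frac1n\sum_{t\le n}(\hat\lambda_t-\lambda_t)^2$ and $\|f\|_n^2=\frac1n\sum_{t<n}f(\lambda_t,Y_t)^2$. For a candidate $g$, let $nQ_n(g)^2$ be the sum of squares in Definition 2.5 (iii). The triangle inequality gives $|Q_n(g)-\|g-m\|_n|\le(1+L_n)d_n$. Hence, for every candidate $g$,
$$\|\hat m_n-m\|_n\le\|g-m\|_n+2(1+L_n)d_n .$$
The last term is $O_{\mathbb P}((\log n)^{-1/8})$ by Theorem 2.6.

Uniformly bounded monotone functions have finite $L_1$ bracketing numbers under every distribution (van der Vaart and Wellner, 1996, Theorem 2.7.5). After truncation in $y$, the same follows for $\{(g-m)^2:g\in\mathcal M\}$ under $\pi$. By the ergodic theorem, $\|g-m\|_n^2\to\int(g-m)^2d\pi$ almost surely, uniformly in $g\in\mathcal M$.

It remains to approximate $m$ in $L_2(\pi)$ by Lipschitz members of $\mathcal M$, each of which is a candidate for large $n$. For $y\le j$, interpolate $m(\cdot,y)$ linearly on a finite set $D_j\subset I$ containing the endpoints, and use a constant for $y>j$. Let $D_j$ increase to a dense set that contains the countably many jump points of all $m(\cdot,y)$. The interpolants converge to $m$ pointwise and boundedly. ∎

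### 6.3. Proof of Theorem 3.1

**Parameters.** Fix $\ell_1=M_0<\ell'<\ell''<\ell_3<M$. Let $\tau=K\log n$, where the constant $K$ is chosen in Lemma 6.5. Let $R\asymp\log n$ be the least integer with $\max(e^{-\ell_1},1-e^{-\ell_1})^R\le n^{-3}$.

For large $B$, consecutive intervals $[p(B\mid\ell'),p(B\mid\ell'')]$ overlap. For large $n$ we can thus choose $B\in\mathbb N$ and $\ell_2\in[\ell',\ell'']$ with $p(B\mid\ell_2)=1/\tau$. Then $B\to\infty$, and $B=o(\log\tau)$ because $B!\le M^B\tau$. Consequently, for large $n$,
$$\begin{aligned}
&p(B\mid z)+p(B+1\mid z)\le 2/\tau &&\text{for } z\in[M_0,\ell_2],\\
&p(B\mid z)\ge1/\tau\quad\text{and}\quad p(B+1\mid\ell_3)\ge1/\tau&&\text{for } z\in[\ell_2,M],\\
&\tau^{-2}\le p(B+1\mid z)\le p(B\mid z)\le\tfrac12\tau^{-1/2}&&\text{for } z\in I.
\end{aligned}\tag{4}$$
We call the counts $B$ and $B+1$ *special*, and all others *ordinary*.

**An ordered state space.** Let $\mathcal S_1$ be the set of binary words of length at most $R$, ordered by length and then lexicographically. Let $\mathcal S_2$ and $\mathcal S_3$ be copies of $[0,1]$. Order the disjoint union $\mathcal S$ by $\mathcal S_1<\mathcal S_2<\mathcal S_3$. Define a non-decreasing *level* $\ell\colon\mathcal S\to I$ that equals $\ell_1$ on $\mathcal S_1$, $\phi$ on $\mathcal S_2$ and $\psi$ on $\mathcal S_3$, where
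$$\phi(u)=\ell_1+(\ell_2-\ell_1)\min(2u,1),\qquad\psi(u)=\ell_2+(\ell_3-\ell_2)\mathbf 1\{u>1-\tau^{-1/2}\}.$$

Divide $[0,1/n]$ into $2^R$ equal intervals $J_w$, indexed in increasing order by the words of length $R$. For $\theta=(\theta_w)\in\prod_wJ_w$, define the transition $F_\theta(s,y)$ by the following table.

| State $s$ | $y$ ordinary | $y=B$ | $y=B+1$ |
|---|---|---|---|
| word $w$ of length $<R$ | append $\mathbf 1\{y\ge1\}$ to $w$ | $0\in\mathcal S_3$ | empty word |
| word $w$ of length $R$ | $\theta_w\in\mathcal S_2$ | $0\in\mathcal S_3$ | empty word |
| $u\in\mathcal S_2$ | $\frac1n+(1-\frac1n)H_\phi(u,y)\in\mathcal S_2$ | $\min\{(8u-5)_+,1\}\in\mathcal S_3$ | empty word |
| $u\in\mathcal S_3$ | $H_\psi(u,y)\in\mathcal S_3$ | $1\in\mathcal S_3$ | empty word |

Each column is non-decreasing in $s$. Take a strictly increasing map $j\colon\mathcal S\to[0,1]$, put $\iota=\ell+n^{-2}j$, and define
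$$m_\theta(z,y)=\sup\{\iota(F_\theta(s,y)):\iota(s)\le z\},\qquad\sup\emptyset=M_0 .$$
Then $m_\theta\in\mathcal M$ and $m_\theta(\iota(s),y)=\iota(F_\theta(s,y))$. We start at the empty word, and we bound the maximal risk from below by the Bayes risk for independent $\theta_w$, uniform on $J_w$.

**The ideal process.** A *cycle* starts at the empty word and ends with the next count $B+1$. The *ideal process* differs from the Bayesian model in two ways. Its intensity is $\ell(s)$ instead of $\iota(s)$, and $\theta$ is drawn afresh in every cycle.

Under the natural coupling, the first change alters one of the first $n$ counts with probability at most $n\cdot n^{-2}$. The second matters only if two of the first $n$ cycles produce the same word of length $R$, which has probability at most $n^2\cdot n^{-3}$. Estimators may be restricted to $I$, so the two Bayes risks differ by $O(1/n)$. From now on we consider the ideal process, whose cycles are i.i.d.

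While the process is in $\mathcal S_2$, Lemma 2.3 shows that the state, given the previous counts, is uniform on an interval $J$ determined by these counts. Call a cycle *successful* if it leaves $\mathcal S_2$ through the count $B$, at a step where $|J|\ge3/4$ and the state lies in $[1/2,3/4]$. Let $\mathcal D$ be the $\sigma$-field generated by all counts and all success indicators.

**Lemma 6.5.** *If $K$ is large enough, then for large $n$ a cycle is successful with probability at least $1/32$. Its length $\Lambda$ satisfies $E\Lambda\le C\tau$ and $E\Lambda^2\le2\tau^4$.*

**Lemma 6.6.** *Given that a cycle is successful, the sum of $\operatorname{var}(\lambda_t\mid\mathcal D)$ over the cycle has expectation at least $c\sqrt\tau$.*

Let $N_0=\lfloor n/E\Lambda\rfloor\ge cn/\tau$. The total length of the first $N_0$ cycles has mean at most $n$. Its expected excess over $n$ is therefore at most its standard deviation, which is at most $\sqrt{2n}\,\tau^2$. Every estimator is $\mathcal D$-measurable, so
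$$E\sum_{t=1}^n(\tilde\lambda_t-\lambda_t)^2\ge E\sum_{t=1}^n\operatorname{var}(\lambda_t\mid\mathcal D)\ge cN_0\sqrt\tau-M^2\sqrt{2n}\,\tau^2\ge\frac{cn}{\sqrt\tau}$$
for large $n$. This proves the theorem. ∎

## 7. Proofs of auxiliary results

**Proof of Proposition 2.4.** By Lemma 2.3 and induction, $\lambda_t$ is uniform on $I$ and independent of $Y_{<t}$ under both link functions. This gives (i).

Let $\bar\lambda=(M_0+M)/2$. Since $\mathbb E[\lambda_{t+1}\mid Y_t]=\bar\lambda$,
$$\gamma_\pm:=\mathbb E\big[\lambda_t(Y_{t+1}-\bar\lambda)\big]=\mathbb E\operatorname{cov}\big(\lambda_t,m_\pm(\lambda_t,Y_t)\mid Y_t\big).$$
Strict monotonicity gives $\gamma_-<0<\gamma_+$. If $\tilde\lambda$ were consistent under both link functions, then by the Cauchy–Schwarz inequality $\frac1n\sum_{t<n}\mathbb E[\tilde\lambda_t(Y_{t+1}-\bar\lambda)]$ would converge to both $\gamma_+$ and $\gamma_-$. By (i), however, this expression is the same in the two models. ∎

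**Proof of Lemma 6.1.** Let $Z=\phi(U)$ and $\hat Z=\hat\phi(U)$ with $U$ uniform, and let $\delta=\|p_\phi-p_{\hat\phi}\|_1$. The monotone coupling is optimal, so $\|\phi-\hat\phi\|_2$ is the Wasserstein distance $\mathcal W_2$ between the laws of $Z$ and $\hat Z$.

The moments of $Z$ are the factorial moments of $p_\phi$. The Cauchy–Schwarz inequality and $y^{2j}\le(2j)!\,e^y$ give
$$|EZ^j-E\hat Z^j|\le\sum_yy^j|p_\phi(y)-p_{\hat\phi}(y)|\le C\sqrt{(2j)!\,\delta}.$$
Write $Z=\alpha(\cos\vartheta)$ and $\hat Z=\alpha(\cos\hat\vartheta)$, where $\alpha$ maps $[-1,1]$ affinely onto $I$ and $\vartheta,\hat\vartheta\in[0,\pi]$. Then $\cos j\vartheta$ is a polynomial of degree $j$ in $Z$ whose coefficients have absolute sum at most $C^j$. Hence
$$\sum_{j=1}^{2k}|E\cos j\vartheta-E\cos j\hat\vartheta|\le e^{Ck\log(2k)}\sqrt\delta. \tag{5}$$

Let $\xi$ be independent of $U$, with the Jackson density proportional to $(\sin(kx/2)/\sin(x/2))^4$ on $[-\pi,\pi]$. This density is an even trigonometric polynomial of degree $2k-2$, and $E\xi^2\le Ck^{-2}$ (DeVore and Lorentz, 1993, Chapter 7). The variable $Z'=\alpha(\cos(\vartheta+\xi))$ therefore satisfies $E(Z'-Z)^2\le Ck^{-2}$. Define $\hat Z'$ analogously.

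The law of $Z'$ does not change if $\vartheta$ is given an independent random sign. Modulo $2\pi$, the variable $\pm\vartheta+\xi$ has density
$$x\mapsto\frac1{2\pi}\Big(1+2\sum_{j=1}^{2k}E[\cos j\xi]\,E[\cos j\vartheta]\cos jx\Big).$$
So the total variation distance between $Z'$ and $\hat Z'$ is at most the left side of (5). On $I$, $\mathcal W_2^2$ is at most $M^2$ times the total variation distance. The triangle inequality finishes the proof. ∎

**Proof of Lemma 6.2.** The term $t=s$, if present, is at most $M$. For $t<s$ and given $Y^*_{<s}$, we have $\lambda_t^*=f_t(U_s)$ with a non-decreasing function $f_t$.

Let $\omega=-(\sqrt q)'$. Then $\int_0^1\omega=0$ and $\omega\in L_{4/3}[0,1]$. Since $u_s^{t,x}=|\{f_t\le x\}|$,
$$\sqrt{q(u_s^{t,x})}=\int_0^1\mathbf 1\{f_t(r)>x\}\,\omega(r)\,dr .$$
Integrate over $x$ and sum over $t$. Because $\int\omega=0$, we may subtract terms that do not depend on $r$, which gives
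$$\sum_{t<s}\int_I\sqrt{q(u_s^{t,x})}\,dx=\int_0^1\sum_{t<s}\big(f_t(r)-Y_t^*\big)\,\omega(r)\,dr .$$
By (1) and Hölder's inequality, the expectation is at most
$$\|\omega\|_{4/3}\Big(E_\mu\Big|\sum_{t<s}(\lambda^*_t-Y^*_t)\Big|^4\Big)^{1/4}.$$
The summands are martingale differences with bounded fourth moments, for the filtration generated by $U_1$ and the counts. Burkholder's inequality gives the bound $C\sqrt T$. ∎

**Proof of Lemma 6.3.** Since $M_0>0$, there is a constant $A>1$ such that $a_y=A^{y+1}$ satisfies
$$p(y\mid z)\le a_y\,p(y\mid z'),\qquad|\partial_zp(y\mid z)|\le a_y\,p(y\mid z')\qquad(z,z'\in I). \tag{6}$$
Moreover $Ea_Y^3\le C$. By continuity we may assume $0<u<1$ and $v\ne u$. Write $u'=H_\phi(u,Y)$ and $v'=H_{\hat\phi}(v,Y)$.

*Step 1: centring the error.* Put
$$\tilde v=v+(v'-v)\frac{p_{\hat\phi}(Y)}{p_\phi(Y)},\qquad e=H_\phi(v,Y)-\tilde v .$$
Then $E|\tilde v-v'|\le\delta$, and
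$$e=\frac1{p_\phi(Y)}\int_0^1(\mathbf 1\{r\le v\}-v)\big(p(Y\mid\phi(r))-p(Y\mid\hat\phi(r))\big)\,dr .$$
Thus $Ee=0$. By (6) and the Cauchy–Schwarz inequality, $|e|\le a_Y\varepsilon\sqrt{q(v)}$.

*Step 2: expansion factors.* For an interval $J$ let $\rho_J=p_{\phi,J}(Y)/p_\phi(Y)$, so that $E\rho_J=1$ and $\rho_J\ge1/a_Y$. Let $\kappa=\rho_J$ for the interval between $u$ and $v$, and let $\zeta=(\rho_{[0,u]}\rho_{[u,1]})^{1/2}$. Then
$$u'-\tilde v=\kappa(u-v)+e,\qquad\sqrt{q(u')}=\zeta\sqrt{q(u)} .$$

Let $\beta\ge0$ be the mean of $\phi$ over $[u,1]$ minus its mean over $[0,u]$. Since $\phi$ is monotone, the mean of $|\phi-\phi(u)|$ over any interval with endpoint $u$ is at most $\beta$. The same then holds over $[0,1]$. By (6), $|\rho_J-1|\le2a_Y\beta$ for every $J$ with endpoint $u$, and hence
$$|\zeta-\kappa|\le4a_Y\beta. \tag{7}$$

The distributions $p_-=p_{\phi,[0,u]}$ and $p_+=p_{\phi,[u,1]}$ have means differing by $\beta$ and second moments at most $M+M^2$. Also $E\zeta=\sum_y\sqrt{p_-(y)p_+(y)}$. By the Cauchy–Schwarz inequality,
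$$\beta^2\le\sum_y(\sqrt{p_+}-\sqrt{p_-})^2\ \sum_yy^2(\sqrt{p_+}+\sqrt{p_-})^2\le8(M+M^2)(1-E\zeta). \tag{8}$$

*Step 3: the drift.* Let $h=\eta\sqrt{q(u)}$, and consider the vectors $X=(u-v,h)$ and $V=(e,(\zeta-\kappa)h)$ in $\mathbb R^2$. Then $(u'-\tilde v,\eta\sqrt{q(u')})=\kappa X+V$. Concavity of the square root gives
$$|\kappa X+V|\le\kappa|X|+\frac{\langle V,X\rangle}{|X|}+\frac{|V|^2}{2\kappa|X|}.$$
Here $E\kappa=1$ and $E\langle V,X\rangle=h^2(E\zeta-1)\le0$. For the last term we use Step 1, (7), $q(v)\le q(u)+|u-v|$ and $|X|\ge\max(|u-v|,h)$:
$$E\frac{|V|^2}{2\kappa|X|}\le C\,\frac{\varepsilon^2q(v)+\beta^2h^2}{|X|}\le C\varepsilon^2\Big(1+\frac{\sqrt{q(u)}}\eta\Big)+C\beta^2h .$$
Replacing $\tilde v$ by $v'$ costs at most $\delta$. Finally, the second summand of $\Psi$ decreases in expectation by $C_1h(1-E\zeta)$. By (8), this absorbs $C\beta^2h$ if $C_1$ is large enough. ∎

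**Proof of Lemma 6.4.** Let $P_z(w)$ be the probability that the counts begin with the word $w$ when the intensity starts at $z$. Put $P_\mu(w)=\frac1N\sum_iP_{X_i}(w)$ and $\hat P(w)=N_w/N$. For a word $w$ and a fixed Borel set $D\subset I$, let
$$Z_{w,D}=\frac1N\sum_{i=1}^N\big(\mathbf 1\{W_i\text{ begins with }w\}-P_{X_i}(w)\big)\mathbf 1\{X_i\in D\}.$$
This is an average of martingale differences, so $\mathbb EZ_{w,D}^2\le N^{-1}\prod_j\sup_{z\in I}p(w_j\mid z)$. Hence, for any sets $D_w$ and any $s\le T$,
$$\sum_{w\in\mathbb N^s}\mathbb E|Z_{w,D_w}|\le S^T/\sqrt N. \tag{9}$$

(i) By (1), $p_{\phi_w}(y)=P_\mu(wy)/P_\mu(w)$. Since $\hat\phi_w$ is a minimizer,
$$P_\mu(w)\|p_{\phi_w}-p_{\hat\phi_w}\|_1\le2P_\mu(w)\|p_{\phi_w}-\hat p_w\|_1\le2|\hat P(w)-P_\mu(w)|+2\sum_y|\hat P(wy)-P_\mu(wy)| .$$
Sum over $w\in\mathbb N^{t-1}$ and apply (9) with $D_w=I$.

(ii) For $w\in\mathbb N^T$, let $\lambda_t(z,w)$ be the $t$-th intensity generated from the starting value $z$ by the counts $w$. Put $D_{w,x}=\{z:\lambda_t(z,w)\le x\}$. Then
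$$|g_t(w)-\lambda_t(z,w)|=\int_I\big(\mathbf 1\{g_t(w)>x,\ z\in D_{w,x}\}+\mathbf 1\{g_t(w)\le x,\ z\notin D_{w,x}\}\big)\,dx .$$
Whatever the function $g_t$ is, the average loss over the blocks therefore differs from $E_\mu|g_t(Y^*)-\lambda_t^*|$ by at most
$$\int_I\sum_{w\in\mathbb N^T}\big(|Z_{w,D_{w,x}}|+|Z_{w,I\setminus D_{w,x}}|\big)\,dx .$$
Now apply (9). ∎

**Proof of Lemma 6.5.** By (4), a cycle reaches $\mathcal S_2$ with probability at least $1-2(R+1)/\tau$, which is at least $1/2$ for large $K$. Condition on this event. Let $\sigma_-$ and $\sigma_+$ be the numbers of steps spent in $\mathcal S_2$ with $|J|<3/4$ and $|J|\ge3/4$, respectively. By (4),
$$\tau/2\le E(\sigma_-+\sigma_+)\le\tau^2 .$$

The image under $\phi$ of the uniform law on $J$ equals the image of the uniform law on $[0,1]$ only if $|J|=1$. Poisson mixtures determine their mixing distributions. Compactness in $\ell_2$ and in the endpoints of $J$, including one-point intervals, therefore shows that $\|p_{\phi,J}-p_\phi\|_1\ge c$ whenever $|J|\le3/4$. By Pinsker's inequality, the Kullback–Leibler divergence satisfies $\mathrm{KL}(p_{\phi,J},p_\phi)\ge c$ for these $J$.

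By Lemma 2.3, a count $y$ turns $J$ into an interval $J'$ of length
$$|J'|=(1-1/n)\,|J|\,p_{\phi,J}(y)/p_\phi(y)\le1 .$$
We use this formula also for the special count that ends the stay in $\mathcal S_2$. The non-negative process $\log(1/|J|)$ starts at $\log(n2^R)$, and its conditional drift is at most $2/n-\mathrm{KL}(p_{\phi,J},p_\phi)$. Optional stopping gives
$$c\,E\sigma_-\le\log(n2^R)+2\tau^2/n .$$
Thus $E\sigma_-\le C_2\log n$ for large $n$, with $C_2$ independent of $K$. For $K\ge4C_2$ we obtain $E\sigma_-\le\tau/4\le E\sigma_+$.

If $|J|\ge3/4$, then $J$ contains $[1/2,3/4]$, where the level is $\ell_2$. Such a step makes the cycle successful with conditional probability at least $1/(4\tau)$. Hence
$$1\ge P(\text{success}\mid\mathcal S_2\text{ is reached})\ge E\sigma_+/(4\tau)\ge1/16 .$$
This proves the first claim, and it also shows that $E\sigma_+\le4\tau$.

By (4), the expected time in $\mathcal S_3$ up to the first special count is at most $\tau$. The same bound holds for the remaining time, which is spent in the state $1\in\mathcal S_3$. So $E\Lambda\le C\tau$. Finally, (4) shows that $\Lambda$ is dominated by a geometric variable with mean $\tau^2$. ∎

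**Proof of Lemma 6.6.** Condition on success and on the counts up to the exit from $\mathcal S_2$. The level is constant on $[1/2,3/4]$, so the last state in $\mathcal S_2$ is uniform on that interval. The first state in $\mathcal S_3$ is therefore $0$ with probability $1/2$ and uniform on $[0,1]$ otherwise. Call these cases $0$ and $1$, and write $P_1,E_1$ for case $1$.

Let $\sigma$ be the number of steps in $\mathcal S_3$ up to and including the first special count, and let $\nu$ be the number of these steps at level $\ell_3$. After step $\sigma$ the state is determined by the last count, so later counts carry no information about these steps.

In case $0$ the level stays at $\ell_2$, and the counts up to $\sigma$ are i.i.d. with distribution $p_0=p(\cdot\mid\ell_2)$. In case $1$, Lemma 2.3 shows that they are i.i.d. with distribution
$$p_\psi=(1-\tau^{-1/2})\,p_0+\tau^{-1/2}\,p(\cdot\mid\ell_3),$$
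and that each step has level $\ell_3$ with probability $\tau^{-1/2}$ given the previous counts. By (4), $\sigma$ is then geometric with parameter in $[1/\tau,3/\tau]$. Hence $E_1\nu=\tau^{-1/2}E_1\sigma\ge\sqrt\tau/3$.

With $\bar y$ the mean of $p_\psi$, and with time counted from the entry into $\mathcal S_3$,
$$(\ell_3-\ell_2)(\nu-\tau^{-1/2}\sigma)=\sum_{t\le\sigma}(Y_t-\bar y)-\sum_{t\le\sigma}(Y_t-\lambda_t).$$
In case $1$, the first sum is a stopped martingale for the filtration of the counts, and the second for that of the counts and states. Both have second moment at most $C\tau$, so $E_1\nu^2\le C\tau$.

Let $\mathcal L=\prod_{t\le\sigma}p_\psi(Y_t)/p_0(Y_t)$. Since $\mathrm{KL}(p_\psi,p_0)\le\chi^2(p_\psi,p_0)\le C/\tau$, Wald's identity gives $E_1\log\mathcal L\le C$. Also $E_1(\log\mathcal L)_-\le E_1\mathcal L^{-1}=1$. Thus $P_1(\mathcal L>b)\le C/\log b$ for $b>1$. For a large constant $b$, the Cauchy–Schwarz inequality yields
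$$E_1[\nu\,\mathbf 1\{\mathcal L\le b\}]\ge\sqrt\tau/3-C\sqrt{\tau/\log b}\ge\sqrt\tau/6 .$$

Given $\mathcal D$, case $0$ has probability $1/(1+\mathcal L)$. For $t\le\sigma$ it follows that
$$\operatorname{var}(\lambda_t\mid\mathcal D)\ge(\ell_3-\ell_2)^2\,\frac{P(\lambda_t=\ell_3\mid\mathcal D)}{1+\mathcal L}.$$
The expected sum of these variances is therefore at least
$$\tfrac12(\ell_3-\ell'')^2\,E_1\frac{\nu}{1+\mathcal L}\ge c\sqrt\tau .\qquad ∎$$

## References

Blasques, F., Gorgi, P., Koopman, S. J., and Wintenberger, O. (2018). Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. *Electronic Journal of Statistics* 12. arXiv:1610.02863.

Bühlmann, P., and McNeil, A. J. (2002). An algorithm for nonparametric GARCH modelling. *Computational Statistics & Data Analysis* 40, 665–683.

Deng, R., Shen, G., and Chan, N. H. (2026). Nonparametric GARCH: an iterated neural estimator. arXiv:2611.04157.

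DeVore, R. A., and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Ferland, R., Latour, A., and Oraichi, D. (2006). Integer-valued GARCH process. *Journal of Time Series Analysis* 27, 923–942.

Fokianos, K., Leucht, A., and Neumann, M. H. (2020). On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. *IEEE Transactions on Information Theory* 66. arXiv:1710.04813.

Fokianos, K., Rahbek, A., and Tjøstheim, D. (2009). Poisson autoregression. *Journal of the American Statistical Association* 104, 1430–1439.

Horstein, M. (1963). Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory* 9, 136–143.

Kong, W., and Valiant, G. (2017). Spectrum estimation from samples. *Annals of Statistics* 45, 2218–2247.

Matzkin, R. L. (2003). Nonparametric estimation of nonadditive random functions. *Econometrica* 71, 1339–1375.

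Meister, A., and Kreiß, J.-P. (2016). Statistical inference for nonparametric GARCH models. *Stochastic Processes and their Applications* 126, 3009–3040.

Neumann, M. H. (2011). Absolute regularity and ergodicity of Poisson count processes. *Bernoulli* 17, 1268–1284.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium* 1, 157–163.

Shayevitz, O., and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory* 57, 1186–1222.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wechsung, M., and Neumann, M. H. (2022). Consistency of a nonparametric least squares estimator in integer-valued GARCH models. *Journal of Nonparametric Statistics* 34. arXiv:2009.10383.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. (2005). Universal discrete denoising: known channel. *IEEE Transactions on Information Theory* 51, 5–28.
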